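# THE NUMBER OF DESIGN POINTS NEEDED FOR STOCHASTIC KRIGING UNDER UNKNOWN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many distinct design points a simulation budget $B$ must be spread over when the smoothness $s$ of the mean response is only known to lie in a bounded range. The design space is $[0,1]^d$, and the simulation errors are independent with a known bound on their variances. Suppose that the minimax rate of the integrated mean squared error is required on all Hölder balls in a smoothness range containing $d/2$. Then the smallest worst-case expected number of design points at smoothness $s$ has order $\max\{B^{d/(2s+d)},B^{1/4}\}$. The lower bound covers every sequential design and every metamodel, and a two-stage stochastic kriging procedure attains it. The term $B^{1/4}$ is incurred even by a constant response. On balls of Matérn reproducing kernel Hilbert spaces, no design improves on the order required by the roughest ball. On average over Matérn sample paths, unknown smoothness costs only a constant factor. We also obtain sharp thresholds for an out-of-sample form of information consistency.

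## 1 INTRODUCTION

A stochastic simulation experiment consumes two resources: the total number $B$ of replications and the number $k$ of distinct design points. The second can be the more expensive one. Fitting a stochastic kriging (SK) metamodel (Ankenman et al. 2010) takes order $k^3$ operations (Binois et al. 2018), and each new design point may carry a set-up cost (Binois and Larson 2025). It is therefore useful to know how small $k$ can be for a given $B$.

Zhang and Chen (2021) related this question to smoothness. Building on Seeger et al. (2008), they studied information consistency of SK, which means that the Kullback–Leibler (KL) loss per design point vanishes. For a Matérn kernel of smoothness $\nu$ on a $d$-dimensional space, and a response in its reproducing kernel Hilbert space (RKHS), their sufficient condition is $B=O(k^b)$ with $b<1+2\nu/d$. Like Wang and Chen (2018), they recommended many design points with few replications at each. A rule of this form requires the smoothness to be known. Can the experiment itself find out how many design points it needs?

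Two lines of work bear on this question. The first shows that estimators can attain the minimax error rate without knowing the smoothness (e.g., Lepski 1991), and that sequential designs cannot improve that rate on Hölder balls (Castro et al. 2005). These results do not economize on design points. The second studies replication for Gaussian process (GP) models. Binois et al. (2019) give sequential criteria for choosing between replication and exploration, Wang and Haaland (2019) bound the error of replicated designs, and Calandriello et al. (2022) bound the number of distinct points used in optimization with a known kernel. Liu (2027) finds the fewest subjects needed to estimate a distribution of means at the optimal rate. None of these determines the design size needed to adapt to smoothness.

The closest results in spirit concern other resources. Szabó and van Zanten (2022) ask whether adaptation is possible with minimal communication, and Blanchard et al. (2018) ask whether it is possible with early stopping. Both find that it is possible only in certain regimes.

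In this paper, we answer the question for design points. We use two criteria, both defined in Section 2: the optimal rate for the integrated mean squared error (IMSE), and an out-of-sample form of information consistency. Let the smoothness $s$ range over $[s_0,\nu]$ with $s_0>0$. The table gives the critical exponent $b$. For the first criterion, an expected design size of order $B^{1/b}$ is necessary and sufficient. For the second, the size must exceed $B^{1/b}$ by a diverging factor, and any such factor suffices. Sizes on balls are worst-case sizes.

| Assumption on the response | Optimal IMSE rate | Information consistency |
|---|---|---|
| Hölder or RKHS ball, $s$ known | $1+2s/d$ | $1+2s/d$ |
| Matérn sample path, on average | $1+2s/d$ | $1+2s/d$ |
| Hölder ball, $s_0\le d/2\le\nu$ | $\min\{1+2s/d,\ 4\}$ | $\min\{1+2s/d,\ 2+2s_0/d\}$ |
| Ball of the RKHS $H^s$, $s_0>d/2$ | $1+2s_0/d$ | $1+2s_0/d$ |

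The exponent 4 has a simple origin. An experiment that stops after $m$ points can miss a bump of volume $1/m$. In a Hölder ball, such a bump can have squared norm of order $m^{-1-2s/d}$. This is within the minimax rate only if $m$ is at least of order $B^{2sd/(2s+d)^2}$, and the exponent peaks at $1/4$ when $s=d/2$. Most of our work goes into showing that there is no further cost, not even a logarithmic one. A single pilot experiment with $O(B^{1/4})$ points can choose the size of a main experiment that may be far larger.

The tools are classical. Hidden bumps are standard in information-based complexity (Novak 1988), and higher-order differences are a standard measure of roughness (Istas and Lang 1997). Section 2 reviews SK and states the problem, Section 3 proves the results, and Section 4 concludes.

## 2 A BRIEF REVIEW ON STOCHASTIC KRIGING AND SMOOTHNESS CLASSES

Let $\mathscr X=[0,1]^d$. Write $\|\cdot\|_q$ for the norm of $L_q(\mathscr X)$ and $|\cdot|$ for the maximum norm of a vector. A replication at $x\in\mathscr X$ returns
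$$\mathscr Y(x)=f(x)+\varepsilon(x),$$
where $f$ is the continuous mean response. Given the past, the law of the error depends only on $x$. It has mean zero and variance $\mathsf V(x)\le\sigma^2$, where $\sigma>0$ is known. Normality is not assumed.

A *procedure* with budget $B$ runs between 1 and $B$ replications and returns a metamodel $\mu\in L_2(\mathscr X)$. It may use earlier outputs and independent random numbers to choose each location and to decide when to stop. We write $k$ for the number of distinct locations, including those of any pilot experiment.

Fix any integer $r>d/2$ and put $\nu=r-d/2$. Let $K$ be a Matérn kernel of smoothness $\nu$. Its RKHS is the Sobolev space $H^r(\mathscr X)$ (Wendland 2005, Chapter 10). The squared RKHS norm $\|g\|_K^2$ is equivalent to $\|g\|_2^2+|g|_{H^r}^2$, where the seminorm collects the derivatives of order $r$.

Given the averages $\bar{\mathscr Y}$ of $n$ replications at each point of a design $\mathbf X=(x_i)$, the SK predictor with process variance $\tau^2$ is
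$$\tau^2K(x,\mathbf X)\big(\tau^2K(\mathbf X,\mathbf X)+\Sigma_\varepsilon\big)^{-1}\bar{\mathscr Y},\qquad \Sigma_\varepsilon=\operatorname{diag}\big(\mathsf W(x_i)/n\big).$$
Here $\mathsf W$ is a fixed working variance function, bounded away from zero and infinity. One may take $\mathsf W=\mathsf V$ if $\mathsf V$ is known and bounded away from zero, and $\mathsf W=\sigma^2$ otherwise. By the representer theorem, the predictor minimizes
$$\sum_i\frac{n(\bar{\mathscr Y}_i-g(x_i))^2}{\mathsf W(x_i)}+\tau^{-2}\|g\|_K^2.\tag{1}$$

To measure smoothness, define
$$\Delta_zf(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+iz)$$
if $x,x+rz\in\mathscr X$, and $\Delta_zf(x)=0$ otherwise. Let $\omega_q(f,h)=\sup_{|z|\le h}\|\Delta_zf\|_q$. For $0<s\le\nu$, $2\le q\le\infty$ and $L>0$, set
$$\mathscr F(s,q,L)=\{f\in C(\mathscr X):\ \|f\|_q\le L,\ \ \omega_q(f,h)\le Lh^s\text{ for }0<h\le1\}.$$
These are balls of the Besov spaces $B^s_{q,\infty}$. For $q=\infty$ they are Hölder balls, in Zygmund's sense when $s$ is an integer. For $s>d/2$, the space $H^s(\mathscr X)$ is the RKHS of a Matérn kernel, and each of its balls lies in some $\mathscr F(s,2,L)$. Throughout,
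$$u=2s/d,\qquad\theta=1-2/q.$$

We evaluate a procedure by
$$R(f)=\mathrm E_f\|\mu-f\|_2^2,\qquad I(f)=\mathrm E_f\Big[\frac Bk\,\|\mu-f\|_2^2\Big].$$
For normal errors of variance $\sigma^2$, the minimax order of the IMSE $R$ on these balls is $B^{-u/(1+u)}$ (Stone 1982; Castro et al. 2005).

To interpret $I$ in that case, consider the average of $n$ replications at a fresh, uniformly distributed point $x$. The mean KL divergence between its law and the predicted law $\mathscr N(\mu(x),\sigma^2/n)$ is $n\|\mu-f\|_2^2/(2\sigma^2)$. Thus $I/(2\sigma^2)$ is the loss at one further design point with budget $n=B/k$. Zhang and Chen (2021) instead average predictive losses over the points already visited. We use the out-of-sample form because a sequential procedure controls which points are visited.

**Definition 1** Let $\mathscr S\subset(0,\nu]\times[2,\infty]$ be nonempty. A sequence of procedures indexed by $B$ is *rate optimal on* $\mathscr S$ if $\sup_{\mathscr F(s,q,L)}R=O(B^{-u/(1+u)})$ for all $(s,q)\in\mathscr S$ and $L>0$. It is *information consistent on* $\mathscr S$ if $\sup_{\mathscr F(s,q,L)}I\to0$ for all such $(s,q)$ and $L$.

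## 3 MAIN RESULTS

Constants $c,C>0$ may depend on $d,r,\sigma,K,\mathsf W$ and on the ball or GP under discussion. They never depend on $B$ or on the parameters $m,p$ introduced below. We begin with lower bounds, which hold for every error law, including zero noise.

**Theorem 1** Consider any procedure and any $m\ge1$. Write $\mathscr F=\mathscr F(s,q,L)$ and
$$R_m=\sup_{f\in\mathscr F}\mathrm E_f\big[\|\mu-f\|_2^2\,\mathbf 1\{k\le m\}\big].$$

1. $R_m\ge c\,m^{-u-\theta}\,\mathrm P_f(k\le m)$ for every $f\in\mathscr F(s,q,L/2)$.
2. $R_m\ge c\,m^{-u}\inf_{f\in\mathscr F}\mathrm P_f(k\le m)$.

For $q=2$ and $s>d/2$, both statements also hold for balls of $H^s(\mathscr X)$.

*Proof.* Let $1/h=\lceil(2m)^{1/d}\rceil$, and partition $\mathscr X$ into $M=h^{-d}$ cubes of side $h$. Then $2m\le M\le2^{d+1}m$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, and let $\psi_i$ be its copy rescaled to cube $i$.

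For a nonempty set $A$ of cubes, the derivatives of order $j\le r$ of $\psi_A=\sum_{i\in A}\psi_i$ have $L_q$ norm at most $Ch^{-j}(\#A/M)^{1/q}$. Hence
$$\omega_q(\psi_A,t)\le C\min\{1,(t/h)^r\}(\#A/M)^{1/q}\le C(t/h)^s(\#A/M)^{1/q}.$$
For a small constant $\alpha>0$, all the functions $\alpha h^{s-d/q}\psi_i$ and $\alpha h^s\psi_A$ therefore lie in $\mathscr F(s,q,L/2)$. For balls of $H^s$, use $\|g\|_{H^s}\le C\|g\|_2^{1-s/r}\|g\|_{H^r}^{s/r}$ instead.

Let $E_i$ be the event that $k\le m$ and cube $i$ is never visited. For every response $f$,
$$\sum_i\mathrm P_f(E_i)\ge\tfrac M2\,\mathrm P_f(k\le m).\tag{2}$$
Suppose that two responses differ by a function $g$ supported in cube $i$. Runs that use the same random numbers coincide until that cube is visited, so the two laws agree on $E_i$. On that event, the two squared errors over the cube sum to at least $\|g\|_2^2/2$.

For part 1, choose $i$ with $\mathrm P_f(E_i)\ge\mathrm P_f(k\le m)/2$. Compare $f$ with $f+g$, where $g=\alpha h^{s-d/q}\psi_i$. This gives $R_m\ge\|g\|_2^2\,\mathrm P_f(k\le m)/8$, and $\|g\|_2^2=ch^{2s+d-2d/q}\ge c'm^{-u-\theta}$.

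For part 2, average over the responses $\alpha h^s\psi_A$, with $A$ a uniformly random set of cubes. For each $i$, pair the sets that differ only in cube $i$. Summing the errors over the cubes and using (2) gives $R_m\ge ch^{2s+d}M\inf_{\mathscr F}\mathrm P_f(k\le m)$. □

Part 2 is the familiar cost of resolving a rough function. Part 1 says that a small design at even one response causes a large error at another. We now construct a procedure that matches both bounds.

**The two-stage procedure.** Its parameters are a pilot size $m\ge1$ and an integer $p\ge0$. It does not use $s$, $q$ or $L$. Put
$$m_*=8(r+1),\qquad C_0=24(r+1)(m_*+1)+4,\qquad N=\lfloor B/C_0\rfloor,$$
and assume $B\ge C_0$. Level $j\ge0$ has mesh $h_j=2^{-j}$ and size $k_j=2^{jd}$. Let $J$ be the largest level with $k_J\le N$, and let $j_0$ be the largest level with $j_0\le J$ and $k_{j_0}\le m$. Put $w_j=(j-j_0+1)^{-2}$ for $j\ge j_0$.

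A *probe at level $j$* is a pair $(x,z)$ drawn uniformly from
$$A_j=\{(x,z):\ |z|\le\rho_j,\ x\in\mathscr X,\ x+rz\in\mathscr X\},\qquad\rho_j=h_j/(2r).$$

1. *Pilot experiment.* For each $j_0\le j<J$, draw $m_j=m_*+\lfloor w_jk_{j_0}\rfloor$ independent probes. Run $n_j=\lceil N/(w_jk_j)\rceil$ replications at each point $x,x+z,\dots,x+rz$ of each probe. Estimate $\Delta_zf(x)$ from the sample means, and let $T_j$ be the average of the $m_j$ squared estimates.

2. *Choice of mesh.* Put $v_j=4^r\sigma^2k_j/N$ and $t_j=2^{d+2}v_j$. Let $\hat\jmath$ be the smallest pilot level with $T_j\le t_j$, or $J$ if there is none. Set $j'=\min\{\hat\jmath+p,J\}$.

3. *Main experiment.* Let $\mathbf X$ be the grid $h_{j'}(\{0,\dots,2^{j'}-1\}^d+U)$, with $U$ uniform on $[0,1)^d$. Run two batches of $n=\lceil N/k_{j'}\rceil$ replications at each grid point, with averages $\bar{\mathscr Y}$ and $\bar{\mathscr Y}'$. Write $\|g\|_{\mathbf X}^2=k_{j'}^{-1}\sum_ig(x_i)^2/\mathsf W(x_i)$.

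4. *Fit.* For $0\le\ell\le\hat\jmath$, let $\mu_\ell$ be the SK predictor based on $\bar{\mathscr Y}$ with $\tau^2=h_\ell^{-2r}/(nk_{j'})$. Return as $\mu$ a candidate that minimizes $\|\bar{\mathscr Y}'-\mu_\ell\|_{\mathbf X}^2+h_{\hat\jmath}^{2r}\|\mu_\ell\|_K^2$.

Since $m_j\le(m_*+1)k_{j_0}$ and $\sum_{i\ge0}(i+1)^22^{-i}=12$, the pilot uses at most $24(r+1)(m_*+1)N$ replications. The main experiment uses at most $4N$. The budget $B$ is therefore never exceeded.

The pilot estimates the generalized variogram $\gamma_j$, defined as the mean of $(\Delta_zf(x))^2$ over $A_j$. Because $r\rho_j\le1/2$, the set $A_j$ fills at least a fraction $2^{-d}$ of $\mathscr X\times[-\rho_j,\rho_j]^d$. In particular, $\gamma_j\le2^d\omega_2(f,h_j)^2$. Put
$$a_j=\gamma_j+h_j^{2r}\|f\|_2^2.$$
We first show that $a_j$ controls approximation from the RKHS.

**Lemma 1** For every continuous $f$ and every $j\ge0$, there is $g_j\in H^r(\mathscr X)$ with
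$$\|f-g_j\|_2^2+h_j^{2r}\|g_j\|_K^2\le Ca_j.$$

*Proof.* We follow the averaging argument of DeVore and Lorentz (1993, Chapter 6). Let $|z|\le\rho_j/2$ and $x,x+rz\in\mathscr X$. Consider vectors $y$ with $|y|\le\rho_j/(2r)$ whose coordinates are nonnegative where those of $x$ are at most $1/2$, and nonpositive elsewhere. All points $x+iz+i'y$ with $0\le i\le r$ and $0\le i'\le r^2$ then lie in $\mathscr X$.

Summing $(-1)^{r+i+i'}\binom ri\binom r{i'}f(x+iz+ii'y)$ over $0\le i,i'\le r$ in the two possible orders gives
$$\Delta_zf(x)=\sum_{i=1}^r(-1)^i\binom ri\big[\Delta_{iy}f(x+iz)-\Delta_{z+iy}f(x)\big].$$
Square this identity, average over $y$, and integrate over $x$. All steps on the right have length at most $\rho_j$, so
$$\omega_2(f,\rho_j/2)^2\le C\rho_j^{-d}\int_{|y|\le\rho_j}\|\Delta_yf\|_2^2\,\mathrm dy\le C\gamma_j.$$

The theorem of Johnen and Scherer (1977), applied to the cube, states that
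$$\inf_{g\in H^r}\{\|f-g\|_2+t^r|g|_{H^r}\}\le C\omega_2(f,t),\qquad0<t<1.$$
Take $t=\rho_j/2$ and use $\|g\|_2\le\|f\|_2+\|f-g\|_2$. □

Next we record a sampling inequality of the type studied by Narcowich et al. (2005). For $\ell\le j'$, define a Hilbert norm on $H^r(\mathscr X)$ by $\|g\|_{(\ell)}^2=\|g\|_{\mathbf X}^2+h_\ell^{2r}\|g\|_K^2$.

**Lemma 2** For every shift $U$, every $\ell\le j'$ and every $g\in H^r(\mathscr X)$,
$$\|g\|_2^2\le C\|g\|_{(\ell)}^2,\qquad\|g\|_\infty^2\le Ck_\ell\|g\|_{(\ell)}^2.$$

*Proof.* Write $h=h_{j'}\le h_\ell$, and let $r'$ be the least power of two with $r'\ge r$. If $r'h>1$, the first inequality follows from $\|g\|_2\le C\|g\|_K$.

Otherwise, partition $\mathscr X$ into cubes $Q$ of side $r'h$. On each $Q$ there is a polynomial $\pi$ of degree less than $r$ with $\sup_Q|g-\pi|^2\le Ch^{2r-d}|g|_{H^r(Q)}^2$ (Brenner and Scott 2008, Section 4.3). The cube contains a tensor grid with $r'$ equally spaced points per axis. Lagrange interpolation gives $\sup_Q\pi^2\le C\sum_{x_i\in Q}\pi(x_i)^2$, uniformly in $U$. Hence
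$$\int_Qg^2\le Ch^d\sum_{x_i\in Q}g(x_i)^2+Ch^{2r}|g|_{H^r(Q)}^2.$$
Summing over $Q$ proves the first inequality.

The Sobolev embedding, rescaled to cubes of side $h_\ell$, gives $\|g\|_\infty^2\le Ck_\ell(\|g\|_2^2+h_\ell^{2r}|g|_{H^r}^2)$. The second inequality follows. □

**Lemma 3** For every continuous $f$ and every $\ell\le\hat\jmath$ determined by the pilot,
$$\mathrm E_f\big[\|\mu-f\|_2^2\mid\text{pilot}\big]\le C\Big(a_\ell+\frac{k_\ell+\hat\jmath}{N}\Big).$$

*Proof.* Condition on the pilot, and put $\Lambda_\ell(g)=\|f-g\|_{\mathbf X}^2+h_\ell^{2r}\|g\|_K^2$. Each grid point is uniform on its own cell, so Lemma 1 gives $\mathrm E\Lambda_\ell(g_\ell)\le Ca_\ell$.

By (1), $\mu_\ell$ minimizes $\|\bar{\mathscr Y}-g\|_{\mathbf X}^2+h_\ell^{2r}\|g\|_K^2$. The normal equations show that $\mu_\ell$ equals the minimizer of $\Lambda_\ell$ plus
$$\zeta=k_{j'}^{-1}\sum_i\frac{\bar\varepsilon_i}{\mathsf W(x_i)}\,e_i.$$
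Here $\bar\varepsilon_i$ is the average error in the first batch, and $e_i$ represents evaluation at $x_i$ for the norm $\|\cdot\|_{(\ell)}$. Lemma 2 gives $\|e_i\|_{(\ell)}^2\le Ck_\ell$. The errors are uncorrelated, so $\mathrm E\|\zeta\|_{(\ell)}^2\le Ck_\ell/(nk_{j'})\le Ck_\ell/N$. Since $\Lambda_\ell(\mu_\ell)=\min\Lambda_\ell+\|\zeta\|_{(\ell)}^2$,
$$\mathrm E\Lambda_\ell(\mu_\ell)\le C(a_\ell+k_\ell/N).\tag{3}$$

Let $\bar\varepsilon'$ be the average errors in the second batch, and define
$$G^2=\sum_{\ell'\ne\ell}\frac{\langle\bar\varepsilon',\mu_{\ell'}-\mu_\ell\rangle_{\mathbf X}^2}{\|\mu_{\ell'}-\mu_\ell\|_{\mathbf X}^2},$$
with $0/0=0$. Given the grid, the candidates are independent of $\bar\varepsilon'$. Thus $\mathrm EG^2\le C\hat\jmath/N$. The selection rule implies
$$\Lambda_{\hat\jmath}(\mu)\le\Lambda_{\hat\jmath}(\mu_\ell)+2G\|\mu-\mu_\ell\|_{\mathbf X}\le\tfrac32\Lambda_{\hat\jmath}(\mu_\ell)+\tfrac12\Lambda_{\hat\jmath}(\mu)+4G^2.$$
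Because $\Lambda_{\hat\jmath}\le\Lambda_\ell$, we obtain $\Lambda_{\hat\jmath}(\mu)\le3\Lambda_\ell(\mu_\ell)+8G^2$.

Finally, Lemma 2 gives
$$\|\mu-g_\ell\|_2^2\le C\|\mu-g_\ell\|_{(\hat\jmath)}^2\le C\big(\Lambda_{\hat\jmath}(\mu)+\Lambda_\ell(g_\ell)\big).$$
Combine these bounds with (3) and $\|f-g_\ell\|_2^2\le Ca_\ell$. □

Write $P_j=\mathrm P_f(\hat\jmath=j)$. Taking $\ell=\min\{\hat\jmath,i\}$ in Lemma 3 gives, for every $0\le i\le J$,
$$R(f)\le C\Big(a_i+\frac{k_i+J}N+\sum_{j_0\le j<i}a_jP_j\Big).\tag{4}$$
Also, $B/k\le B/k_{j'}\le C+C2^{-pd}N/k_{\hat\jmath}$. Taking $\ell=\hat\jmath$ and using $j\le k_j$ gives
$$I(f)\le CR(f)+C2^{-pd}\Big(1+N\sum_{j=j_0}^J\frac{a_jP_j}{k_j}\Big).\tag{5}$$

It remains to control the two ways in which the pilot can fail, by choosing too fine or too coarse a mesh. The probability of too coarse a mesh need not be small. However, that choice is likely only if the roughness is confined to a small set, and then it causes little error. This is the source of the factor $m_j^{-\theta}$ below.

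**Lemma 4** For every continuous $f$ and every $0\le i\le J$,
$$\mathrm E_fk\le C2^{pd}\Big(m+J+k_i+N\sum_{j=i}^J\gamma_j\Big).\tag{6}$$
Moreover, for $j_0\le j<J$ and $2\le q\le\infty$,
$$\gamma_jP_j\le C\frac{k_j}N(P_j+w_j)+C\,\omega_q(f,h_j)^2\,m_j^{-\theta}.\tag{7}$$

*Proof.* Given a probe at level $j$, the error in its estimated difference has mean zero and variance at most $4^r\sigma^2/n_j\le w_jv_j$. Thus $\mathrm ET_j\le\gamma_j+v_j$.

Let $i'$ be the least index in $[\max\{i,j_0\},J]$ such that $\gamma_j\le v_j$ for all $i'\le j<J$. At these levels, Markov's inequality gives $\mathrm P(T_j>t_j)\le2^{-d-1}$. The levels are independent, so
$$\mathrm Ek_{\hat\jmath}\le k_{i'}\sum_{\ell\ge0}2^{\ell d}2^{-\ell(d+1)}=2k_{i'}.$$
Either $i'=\max\{i,j_0\}$, or $i'>i$ and $\gamma_{i'-1}>v_{i'-1}$. In the latter case, $k_{i'}\le CN\gamma_{i'-1}$. The pilot has at most $(r+1)(m_*J+2m)$ points, and the main grid has at most $2^{pd}k_{\hat\jmath}$. This proves (6).

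For (7), let $D=\Delta_zf(x)$ at a random probe of level $j$, so that $\mathrm ED^2=\gamma_j$. Its $L_q$ norm $H$ satisfies $H\le2^{d/q}\omega_q(f,h_j)$. Let $S$ be the average of $D^2$ over the $m_j$ probes, and let $\Xi$ be the average of their squared estimation errors. Then $S\le2T_j+2\Xi$, and so
$$\gamma_j\mathbf 1\{\hat\jmath=j\}\le4t_j\mathbf 1\{\hat\jmath=j\}+4\Xi+\gamma_j\mathbf 1\{S<\gamma_j/2\}.$$
Since $\mathrm E\Xi\le w_jv_j$, it suffices to prove that
$$\gamma_j\mathrm P(S<\gamma_j/2)\le16\eta,\qquad\eta=H^2m_j^{-\theta}.$$

This is clear if $\gamma_j\le4\eta$. Otherwise, let $Z=\min\{D^2,m_j\eta\}$, and note that $m_j\eta=H^2m_j^{2/q}$. For finite $q$,
$$\mathrm E(D^2-Z)\le H^q(m_j\eta)^{1-q/2}=\eta,$$
while $Z=D^2$ for $q=\infty$. Hence $\mathrm EZ\ge3\gamma_j/4$. The average of $Z$ over the probes is at most $S$ and has variance at most $\eta\gamma_j$. Chebyshev's inequality gives $\mathrm P(S<\gamma_j/2)\le16\eta/\gamma_j$. □

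**Theorem 2** Let $B\ge C_0$, $m\ge1$ and $p\ge0$. For all $0<s\le\nu$, $2\le q\le\infty$ and $L>0$, the two-stage procedure satisfies, uniformly over $f\in\mathscr F(s,q,L)$,
$$\begin{aligned}
\mathrm E_fk&\le C2^{pd}\big(B^{1/(1+u)}+m\big),\\
R(f)&\le C\big(B^{-u/(1+u)}+m^{-u-\theta}\big),\\
I(f)&\le CR(f)+C2^{-pd}\big(1+Bm^{-1-u-\theta}\big).
\end{aligned}$$

*Proof.* Let $i$ be the largest level with $k_i\le N^{1/(1+u)}$. Then $i\le J\le Ck_i$, and $k_i$ has order $B^{1/(1+u)}$. On the ball, $\gamma_j\le a_j\le Ck_j^{-u}$. The first bound follows from (6).

Let $j_0\le j<J$. Then $k_{j_0}>2^{-d}m$, and $m_j\ge w_jk_{j_0}$ gives $m_j^{-\theta}\le Cw_j^{-1}m^{-\theta}$. Since $s\le\nu$, we have $2r/d\ge u+\theta$, and hence $h_j^{2r}\le Ck_j^{-u}m^{-\theta}$. By (7),
$$a_jP_j\le C\frac{k_j}N(P_j+w_j)+Cw_j^{-1}k_j^{-u}m^{-\theta}.$$
The sizes $k_j$ grow geometrically, while $w_j^{-1}$ grows quadratically. Therefore
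$$\sum_{j_0\le j<i}a_jP_j\le C\Big(\frac{k_i}N+m^{-u-\theta}\Big),\qquad N\sum_{j_0\le j<J}\frac{a_jP_j}{k_j}\le C\big(1+Nm^{-1-u-\theta}\big).$$
Also $Na_J/k_J\le C$. Substitution in (4) and (5) completes the proof. □

Theorems 1 and 2 determine the design size for an arbitrary collection of these balls. For $\mathscr S$ as in Definition 1, put
$$b_R=\inf_{(s,q)\in\mathscr S}\frac{(1+u)(u+\theta)}u,\qquad b_I=\inf_{(s,q)\in\mathscr S}(1+u+\theta).$$

**Theorem 3** In the following statements, $\mathscr F$ ranges over the balls $\mathscr F(s,q,L)$ with $(s,q)\in\mathscr S$.

1. There is a sequence of two-stage SK procedures that is rate optimal on $\mathscr S$ and satisfies, for every $\mathscr F$,
$$\sup_{\mathscr F}\mathrm E_fk=O\big(B^{1/\min\{1+u,\,b_R\}}\big).$$
If the infimum $b_R$ is attained, then every rate optimal sequence of procedures satisfies
$$\liminf_{B\to\infty}\frac{\sup_{\mathscr F}\mathrm E_fk}{B^{1/\min\{1+u,\,b_R\}}}>0,\qquad\liminf_{B\to\infty}\frac{\mathrm E_gk}{B^{1/b_R}}>0\quad\text{for each }g\in C^\infty(\mathscr X).$$

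2. For any $\lambda_B\to\infty$, there is a sequence of two-stage SK procedures that is information consistent on $\mathscr S$ and satisfies, for every $\mathscr F$,
$$\sup_{\mathscr F}\mathrm E_fk=O\big(\lambda_BB^{1/\min\{1+u,\,b_I\}}\big).$$
If the infimum $b_I$ is attained, then every information consistent sequence of procedures satisfies
$$\frac{\sup_{\mathscr F}\mathrm E_fk}{B^{1/\min\{1+u,\,b_I\}}}\to\infty,\qquad\frac{\mathrm E_gk}{B^{1/b_I}}\to\infty\quad\text{for each }g\in C^\infty(\mathscr X).$$

*Proof.* For the upper bounds, apply Theorem 2. In part 1, take $m=B^{1/b_R}$ and $p=0$. Then $m^{-u-\theta}\le B^{-u/(1+u)}$ throughout $\mathscr S$. In part 2, take $m=B^{1/b_I}$, so that $Bm^{-1-u-\theta}\le1$, and let $p\to\infty$ with $2^{pd}=O(\lambda_B)$.

For the lower bounds, note that on any ball $\sup R\ge R_m$ and $\sup I\ge(B/m)R_m$. Take $m=2\sup_{\mathscr F}\mathrm E_fk$. Markov's inequality and part 2 of Theorem 1 give
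$$\sup_{\mathscr F}R\ge cm^{-u},\qquad\sup_{\mathscr F}I\ge cBm^{-1-u}.$$
These yield the assertions involving the exponent $1+u$.

Now let $(s',q')$ attain the relevant infimum, with associated values $u',\theta'$. A smooth $g$ belongs to $\mathscr F(s',q',L'/2)$ for some $L'$. With $m=2\mathrm E_gk$, part 1 of Theorem 1 gives
$$\sup_{\mathscr F(s',q',L')}R\ge cm^{-u'-\theta'},\qquad\sup_{\mathscr F(s',q',L')}I\ge cBm^{-1-u'-\theta'}.$$
This proves the assertions about $g$. Since $g=0$ lies in every ball, the remaining assertions follow. □

**Corollary 4**

1. Suppose that rate optimality is required on all Hölder balls with $s$ in a subset of $(0,\nu]$ containing $d/2$. The smallest attainable order of the worst-case expected design size at smoothness $s$ is
$$\max\{B^{d/(2s+d)},\ B^{1/4}\}.$$
One sequence of procedures attains this order at all these $s$ simultaneously.

2. Suppose that rate optimality is required on all balls of $H^s(\mathscr X)$ with $d/2<s_0\le s\le\nu$. The smallest attainable order is $B^{d/(2s_0+d)}$ at every $s$.

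*Proof.* We have
$$\frac{(1+u)(u+\theta)}u=1+\theta+u+\frac\theta u\ge(1+\sqrt\theta)^2,\tag{8}$$
with equality at $u=\sqrt\theta$. For $q=\infty$ we have $\theta=1$, so $b_R=4$, attained at $s=d/2$. For $q=2$ we have $\theta=0$, so $b_R=1+2s_0/d$. Theorems 1 and 2 both apply to balls of $H^s$, and hence so does Theorem 3. □

For $s\in[s_0,\nu]$, we likewise have $b_I=2+2s_0/d$ on Hölder balls and $b_I=1+2s_0/d$ on RKHS balls. These are the corresponding entries of the table in Section 1.

We finally adopt the probabilistic model behind SK, in which $f$ is a sample path of a GP. Its roughness is spread over the whole design space, and a pilot with $O(\log B)$ points is enough.

**Theorem 5** Let $f$ be a centered Matérn GP of smoothness $s\in(0,\nu]$, with any positive variance and length scale. Assume that it is independent of the errors and of the random numbers used by the procedure. Let expectations include the average over $f$. For $B\ge C_0$, the two-stage procedure with $m=1$ satisfies
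$$\mathrm Ek\le C2^{pd}B^{1/(1+u)},\qquad\mathrm ER(f)\le CB^{-u/(1+u)},\qquad\mathrm EI(f)\le C\big(B^{-u/(1+u)}+2^{-pd}\big).$$
Conversely, every procedure satisfies $\mathrm ER(f)\ge c(\mathrm Ek)^{-u}$ and $\mathrm EI(f)\ge cB(\mathrm Ek)^{-1-u}$.

*Proof.* The spectral density of $f$ has order $(1+|\xi|^2)^{-s-d/2}$. Integrating it against $\min\{1,|\xi|^{2r}|z|^{2r}\}$ and using $s<r$ shows that $\operatorname{Var}\Delta_zf(x)\le C|z|^{2s}$. Gaussian moment bounds and Jensen's inequality then give
$$(\mathrm Ea_j^2)^{1/2}\le Ck_j^{-u}.\tag{9}$$

We also need local nondeterminism (cf. Pitt 1978). If a finite set $Y$ is at distance at least $\delta\in(0,1]$ from $x$, then
$$\operatorname{Var}\big(f(x)\mid f(y),\,y\in Y\big)\ge c\delta^{2s}.\tag{10}$$
To see this, take a smooth bump of radius $\delta$ that equals 1 at $x$ and vanishes on $Y$. Its squared norm in $H^{s+d/2}(\mathbb R^d)$, the RKHS of the process, is at most $C\delta^{-2s}$. By the Cauchy–Schwarz inequality, $1\le C\delta^{-2s}\operatorname{Var}(f(x)-\sum_y\alpha_yf(y))$ for all coefficients $\alpha_y$. This is (10).

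With $m=1$, each level has either $m_*$ or $m_*+1$ probes. On the event $T_j\le t_j$, every estimated difference at level $j$ has absolute value at most $\beta=\sqrt{(m_*+1)t_j}$. Put $\epsilon=\beta/h_j^s$, so that $\epsilon^2=Ck_j^{1+u}/N$. Suppose first that $\epsilon<1$.

Reveal the probes of level $j$ one at a time, together with their errors and their exact values of $f$. Let $0<\eta\le1$. Except with conditional probability $C\eta$, the first point $x$ of the next probe is at distance at least $\eta h_j$ from the other points of that probe and of the earlier ones. In that case, condition also on the errors of this probe and on $f$ at those other points. By (10), the estimated difference is normal with standard deviation at least $c(\eta h_j)^s$.

Each estimated difference therefore lies in $[-\beta,\beta]$ with conditional probability at most $C(\eta+\epsilon\eta^{-s})$. Taking $\eta=\epsilon^{1/(s+1)}$ gives
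$$\mathrm P(T_j\le t_j)\le C\epsilon^{m_*/(s+1)}\le C\epsilon^8.$$
The final bound is trivial for $\epsilon\ge1$. By (9) and the Cauchy–Schwarz inequality,
$$\mathrm E[a_jP_j]\le Ck_j^{-u}\epsilon^4\le Ck_j^{2+u}/N^2,\qquad j<J.$$
Choose $i$ as in the proof of Theorem 2. Use the last bound for $j<i$ and (9) for $j\ge i$. Summing geometric series gives
$$\sum_{j<i}\mathrm E[a_jP_j]\le C\frac{k_i}N,\qquad N\sum_{j\le J}\frac{\mathrm E[a_jP_j]}{k_j}\le C.$$
The upper bounds now follow by averaging (4), (5) and (6) over $f$.

For the converse, reveal all random numbers and errors used by the procedure, and the exact value of $f$ at each visited point. Each decision of the procedure is a function of quantities already revealed. The conditional law of $f$ is thus the usual GP law given those values. At least half of $\mathscr X$ lies at distance $(2k)^{-1/d}/2$ or more from all design points. By (10), the conditional mean of $\|\mu-f\|_2^2$ is at least $ck^{-u}$. Jensen's inequality completes the proof. □

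**Remark 1** In a one-stage design, the law of $k$ does not depend on $f$. By part 2 of Theorem 1, rate optimality down to smoothness $s_0$ then requires order $B^{d/(2s_0+d)}$ points for every response. The exponent tends to 1 as $s_0\to0$. The dense designs recommended by Zhang and Chen (2021) are therefore unavoidable when a design must be fixed in advance and must protect against rough responses. On Hölder balls, one pilot experiment reduces the size to the order in Corollary 4, and further stages cannot reduce that order.

**Remark 2** Theorems 1 and 2 also quantify the cost of too small a pilot. Take $p=0$ and $m=B^\kappa$ with $0<\kappa<1/4$. By (6), the procedure uses $O(B^\kappa)$ points on average at $f=0$. It loses the minimax rate on exactly those Hölder balls with $2sd/(2s+d)^2>\kappa$. On these balls its worst-case IMSE has order $B^{-\kappa(1+2s/d)}$, and no procedure using $O(B^\kappa)$ points at $f=0$ achieves a smaller order. The difficult responses are those of intermediate smoothness: very rough balls tolerate a large error, and very smooth balls cannot hide a large bump.

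## 4 CONCLUSIONS

We determined the order of the number of distinct design points needed when the smoothness of the mean response is unknown within a bounded range. For the optimal IMSE rate, the budget exponent $1+2s/d$ remains attainable on average under the Matérn model. It is capped at 4 on Hölder balls when the range contains $d/2$, and it is fixed by the roughest ball under an RKHS assumption. By (8), smoothness measured in $L_q$ with $2<q<\infty$ gives the cap $(1+\sqrt{1-2/q})^2$, provided that the range contains $s=(d/2)\sqrt{1-2/q}$. In each case, SK with one pilot experiment matches the best sequential procedure up to constants.

The constants in the procedure were chosen to simplify the proofs and would need tuning in practice. Our consistency results concern the out-of-sample criterion of Definition 1, and all our classes are isotropic. Extensions to anisotropic responses and to experiments with common random numbers remain open.
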